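\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,framed}
\usepackage[round]{natbib}

\newcommand{\loss}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\opt}{^\star}
\newcommand{\ip}[1]{\langle #1\rangle}
\newtheorem{theorem}{Theorem}

\title{Analyzing Prediction Methods With One Telescoping Sum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The prediction method of Yadav, Shah, Xu, Jacobs and Goldstein is a stochastic solver for the saddle point problems that arise in adversarial training. Its main guarantee is an $O(1/\sqrt l)$ bound on the primal-dual gap after $l$ iterations. We derive this guarantee from a single telescoping inequality, under the original assumptions and with no auxiliary lemmas. One constant has to be corrected: the printed bound has $\sqrt{l+1}$ where its proof yields $\sum_{k\le l}k^{-1/2}\approx 2\sqrt l$. We prove the corrected bound, in a slightly sharper form. An explicit example shows that the printed inequality is false and that the factor of two cannot be reduced.
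\end{abstract}

\section{Introduction}

In adversarial training, one group of weights lowers a loss while another group raises it. \citet{yadav} proposed to stabilize this process by letting the second group respond to an extrapolated, or ``predicted,'' position of the first. Their Theorem~1 bounds the expected primal-dual gap of the averaged iterates for convex-concave losses.

The original proof follows the two players separately. It establishes one lemma for each, adds the results, and applies summation by parts to two sequences of distances. This takes about thirty numbered lines.

We give a proof in three displays. It treats the method as one stochastic gradient recursion, and measures progress by the \emph{slack} in the assumed bound on the iterates. With this choice, the estimate for one iteration telescopes as it stands. We also show that a step of the original proof loses a factor of two that no argument can recover. The corrected theorem is stated in Section~\ref{sec:main} and proved in Appendix~\ref{app:proof}. That proof is independent of the counterexample in Section~\ref{sec:toy}.

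\section{Proposed Approach}

Let $\loss(u,v)$ be a differentiable loss with a saddle point $(u\opt,v\opt)$. We study the following iteration, with learning rates $\alpha_k=C_\alpha/\sqrt k$ and $\beta_k=C_\beta/\sqrt k$ for constants $C_\alpha,C_\beta>0$.

\begin{framed}
\centerline{\textbf{Prediction Method} \citep{yadav}}
\begin{equation}\label{alg}
\begin{aligned}
u^{k+1}&=u^k-\alpha_k g_u^k &&\quad|\quad \E[g_u^k\mid u^k,v^k]=\loss'_u(u^k,v^k)\\
\bar u^{k+1}&=2u^{k+1}-u^k &&\quad|\quad \text{equivalently, } \bar u^{k+1}=u^k-2\alpha_kg_u^k\\
v^{k+1}&=v^k+\beta_k g_v^k &&\quad|\quad \E[g_v^k\mid \bar u^{k+1},v^k]=\loss'_v(\bar u^{k+1},v^k).
\end{aligned}
\end{equation}
\end{framed}

Our starting point is to stack the two players into one vector, scaled so that they share a learning rate. Put
\[
z^k=\Big(\frac{u^k-u\opt}{\sqrt{C_\alpha}},\ \frac{v^k-v\opt}{\sqrt{C_\beta}}\Big),
\qquad
g^k=\big(\sqrt{C_\alpha}\,g_u^k,\ -\sqrt{C_\beta}\,g_v^k\big).
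\]
Then
\begin{equation}\label{stack}
z^{k+1}=z^k-\frac{g^k}{\sqrt k},
\qquad
\ip{g^k,z^k}=\ip{g_u^k,u^k-u\opt}-\ip{g_v^k,v^k-v\opt}.
\end{equation}

\section{Background}

\subsection{The published bound}

The error is measured by the gap $P(u,v)=\loss(u,v\opt)-\loss(u\opt,v)\ge0$ at the averages $\hat u^l=\frac1l\sum_{k=1}^lu^k$ and $\hat v^l=\frac1l\sum_{k=1}^lv^k$. The assumptions, listed in Theorem~\ref{thm:main} below, involve distance bounds $D_u,D_v$, gradient bounds $G_u,G_v$, and a Lipschitz constant $L_v$. We abbreviate
\[
D^2=\frac{D_u^2}{C_\alpha}+\frac{D_v^2}{C_\beta},\qquad
G^2=C_\alpha G_u^2+C_\beta G_v^2,\qquad
M=\frac{G^2}{2}+C_\alpha L_v(G_u^2+D_v^2).
\]
In this notation, the inequality printed by \citet{yadav} is
\begin{equation}\label{printed}
\E[P(\hat u^l,\hat v^l)]\le\frac{D^2}{2\sqrt l}+\frac{\sqrt{l+1}}{l}\,M.
\end{equation}
Their argument produces the sum
\[
S_l=\sum_{k=1}^l\frac1{\sqrt k}\le 2\sqrt l
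\]
and, near the end, bounds it by $\sqrt{l+1}$. That estimate fails for every $l\ge3$, and in fact $S_l/\sqrt{l+1}\to2$. What the argument establishes is \eqref{printed} with $S_l$ in place of $\sqrt{l+1}$. The $O(1/\sqrt l)$ rate is unaffected.

\subsection{Analyzing saddle point solvers}

The ingredients of our proof are classical. Averaged gradient methods for saddle points were analyzed by \citet{nedic} and, in the stochastic case, by \citet{nemirovski}, who also combine the players in a weighted norm. \citet{ouyang} treats alternating subgradient updates. The usual way to handle learning rates of order $1/\sqrt k$ with bounded iterates is the summation by parts in \citet{zinkevich}. Our slack variable reduces that calculation to the sign of one term, in the spirit of the potential function proofs collected by \citet{bansal}.

The extrapolation in \eqref{alg} appears in the primal-dual method of \citet{chambolle}. \citet{liang} prove linear convergence of a modified prediction method on bilinear games. The closest later discussion of the present theorem is by \citet[Appendix~E]{gidel}. They note that the original proof adapts to another merit function with the help of a further lemma, and that its variance term exceeds that of plain averaged SGD. We are not aware of an earlier simplification of the proof, or of an earlier counterexample to \eqref{printed}.

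Our example is built from Huber functions, which are standard worst cases for gradient descent \citep{drori}. \citet{grimmer} use a separable Huber loss, with randomly signed noise entering a new coordinate at each step, to obtain exact lower bounds for the last iterate of SGD. Our construction is of the same type, arranged for the averaged iterate.

\section{Interpretations of the error bound}\label{sec:main}

We first say informally where the terms of the bound come from, and then state it precisely.

\subsection{An informal view}

The predicted point lies at distance $2\alpha_k\|g_u^k\|$ from $u^k$. Hence \eqref{stack} is ordinary simultaneous descent-ascent with a bias of order $1/\sqrt k$. Up to errors of that order, the expected gap at iteration $k$ is at most $\sqrt k$ times the drop in $\frac12\E\|z^k\|^2$. The errors add up to a multiple of $S_l$.

The drops do not telescope, because their weights $\sqrt k$ grow. But a drop in $\frac12\E\|z^k\|^2$ is also a rise in the slack $s_k=\frac12(D^2-\E\|z^k\|^2)$, and for the slack the growth of the weights has the favorable sign. Each weighted rise is at most $\sqrt k\,s_{k+1}-\sqrt{k-1}\,s_k$, so the total is at most $\sqrt l\,D^2/2$.

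\subsection{A precise statement}

\begin{theorem}[Theorem 1 of \citealp{yadav}, corrected]\label{thm:main}
Let $\loss$ be convex in $u$ and concave in $v$, with $\|\loss'_v(u_1,v)-\loss'_v(u_2,v)\|\le L_v\|u_1-u_2\|$ for all $u_1,u_2,v$. Run \eqref{alg} with $\alpha_k=C_\alpha/\sqrt k$ and $\beta_k=C_\beta/\sqrt k$, and assume that for all $k$
\[
\E\|g_u^k\|^2\le G_u^2,\qquad \E\|g_v^k\|^2\le G_v^2,\qquad
\E\|u^k-u\opt\|^2\le D_u^2,\qquad \E\|v^k-v\opt\|^2\le D_v^2,
\]
where $G_u,G_v,D_u,D_v\ge0$. Then for every $l\ge1$,
\[
\E[P(\hat u^l,\hat v^l)]
\ \le\ \frac{D^2}{2\sqrt l}+\frac{S_l}{l}\Big(\frac{G^2}{2}+2C_\alpha L_vG_uD_v\Big)
\ \le\ \frac{D^2}{2\sqrt l}+\frac{S_l}{l}\,M.
\]
\end{theorem}

Appendix~\ref{app:proof} contains the proof.

\section{A toy problem}\label{sec:toy}

One might hope that a more careful proof would restore the factor $\sqrt{l+1}$. The next result rules this out. Its case $c=1$ contradicts \eqref{printed}, whereas Theorem~\ref{thm:main} shows that no such example exists for $c=2$.

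\begin{theorem}\label{thm:sharp}
For every $c<2$ there are an integer $l$ and a problem satisfying all assumptions of Theorem~\ref{thm:main} for which
\begin{equation}\label{violate}
\E[P(\hat u^l,\hat v^l)]>\frac{D^2}{2\sqrt l}+c\,\frac{\sqrt{l+1}}{l}\,M.
\end{equation}
In this problem the loss has a Lipschitz gradient, the law of a stochastic gradient depends only on the query point, and the gradient moment bounds hold at every point.
\end{theorem}

The loss is a smoothed $\ell_1$ norm with a gentle slope. At most iterations, noise knocks a new coordinate away from zero, and that coordinate then slides back without changing sign. Averaging therefore produces no cancellation, and the disturbance at iteration $j$ adds about $\alpha_jG_u^2/(2l)$ to the gap. The calculation is in Appendix~\ref{app:toy}.

\section{Conclusion}

The convergence theorem for the prediction method follows from one telescoping inequality for the stacked iterate. The factor $\sqrt{l+1}$ in the published statement should read $\sum_{k\le l}k^{-1/2}$, and this replacement is asymptotically the best possible.

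\appendix
\section*{Appendix}

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

\begin{proof}
Let $B=2C_\alpha L_vG_uD_v$ and $s_k=\frac12(D^2-\E\|z^k\|^2)$. The assumptions give $0\le s_k\le D^2/2$ and $\E\|g^k\|^2\le G^2$. By convexity in $u$ and concavity in $v$, both applied at $(u^k,v^k)$,
\[
P(u^k,v^k)\le\ip{\loss'_u(u^k,v^k),\,u^k-u\opt}-\ip{\loss'_v(u^k,v^k),\,v^k-v\opt}.
\]
If we replace $u^k$ by $\bar u^{k+1}$ inside $\loss'_v$, the right side has mean $\E\ip{g^k,z^k}$, because the gradients in \eqref{alg} are unbiased. The replacement costs at most $2\alpha_kL_v\|g_u^k\|\,\|v^k-v\opt\|$, whose mean is at most $B/\sqrt k$ by Cauchy--Schwarz. Squaring $z^{k+1}=z^k-g^k/\sqrt k$, and then using $s_k\ge0$, we get
\begin{align*}
\E[P(u^k,v^k)]\le\E\ip{g^k,z^k}+\frac{B}{\sqrt k}
&=\sqrt k\,(s_{k+1}-s_k)+\frac{\frac12\E\|g^k\|^2+B}{\sqrt k}\\
&\le\sqrt k\,s_{k+1}-\sqrt{k-1}\,s_k+\frac{\frac12G^2+B}{\sqrt k}.
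\end{align*}
Sum over $k=1,\dots,l$. Since $P$ is convex,
\[
l\,\E[P(\hat u^l,\hat v^l)]\le\sqrt l\,s_{l+1}+S_l\big(\tfrac12G^2+B\big)
\le\tfrac12\sqrt l\,D^2+S_l\big(\tfrac12G^2+B\big).
\]
This is the first inequality of the theorem. The second is $2G_uD_v\le G_u^2+D_v^2$.
\end{proof}

\paragraph{Remark.}
The printed bound \eqref{printed} does hold for a different schedule, namely the constant rates $C_\alpha/\sqrt l$ and $C_\beta/\sqrt l$ with $l$ fixed in advance. Writing $\sqrt l$ for both $\sqrt k$ and $\sqrt{k-1}$ above gives the bound $(D^2/2+M)/\sqrt l$ in that case.

\section{Detailed analysis of the toy problem}\label{app:toy}

Here we prove Theorem~\ref{thm:sharp}. Take $C_\alpha=C_\beta=1$, fix an integer $n\ge2$, and set
\[
T=n^3,\qquad m=n^4,\qquad l=n^5,\qquad \eta=n^{-6},\qquad J=\{m,m+1,\dots,l-T\}.
\]

\paragraph{The loss.}
Let $H(t)=t^2/(2\eta)$ for $|t|\le\eta$, and $H(t)=|t|-\eta/2$ otherwise. This Huber function is convex, its derivative is Lipschitz and bounded by $1$ in magnitude, and $H(t)\ge\max(0,|t|-\eta)$. For $u\in\mathbb R^{\{0\}\cup J}$ and $v\in\mathbb R$, define
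\[
\loss(u,v)=\frac1T\sum_{j\in\{0\}\cup J}H(u_j).
\]
The origin is a saddle point, and $P=\loss$. We take $v^1=0$ and $g_v^k=0$, so the assumptions hold with $L_v=G_v=D_v=0$.

Write $r(a,b)=\frac1T\sum_{i=a}^bi^{-1/2}$, with $r(a,b)=0$ if $a>b$. For $b\le l$, every nonzero $r(a,b)$ is at least $1/(T\sqrt l)\ge\eta$, and so lies where $H$ has slope $1$. Also $H'(0)=0$. Consequently,
\begin{equation}\label{slide}
\text{an exact gradient step at iteration $k$ moves a coordinate from $\pm r(k,b)$ to $\pm r(k+1,b)$.}
\end{equation}

\paragraph{The noise.}
Let $e_j$ denote the coordinate vectors. If a query point has $u_0=r(j,l)$ for some $j\in J$, which is then unique, the stochastic gradient in $u$ is
\[
\loss'_u(u,v)+\xi\,\sqrt j\;r(j+1,j+T)\,e_j,
\]
where $\xi$ is a fresh uniform random sign. At every other point it is the exact gradient. The noise has mean zero and norm at most $1$, and $\|\loss'_u\|^2\le l/T^2=1/n$ everywhere. We may therefore take $G_u^2=1+1/n$.

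\paragraph{The iterates.}
Start from $u^1=r(1,l)\,e_0$. By \eqref{slide}, $u_0^k=r(k,l)$ for all $k$, so this coordinate acts as a clock. Each coordinate $j\in J$ receives noise exactly once, at iteration $j$, with a sign that we call $\xi_j$. By \eqref{slide} again,
\[
u_j^k=0\quad(k\le j),\qquad u_j^k=-\xi_j\,r(k,j+T)\quad(k>j).
\]
At any iteration at most $T$ of these coordinates are nonzero, and each has magnitude at most $m^{-1/2}$. Since $r(1,l)\le2\sqrt l/T$, for all $k\ge1$ we have
\[
\|u^k\|^2\le\frac{4l}{T^2}+\frac Tm=\frac5n.
\]
Thus all assumptions of Theorem~\ref{thm:main} hold, with $D^2=5/n$ and $M=\frac12(1+1/n)$.

\paragraph{The gap.}
For $j\in J$ we have $j+T\le l$, and hence
\[
l\,|\hat u^l_j|=\sum_{k=j+1}^{j+T}r(k,j+T)=\frac1T\sum_{i=j+1}^{j+T}\frac{i-j}{\sqrt i}\ge\frac{T}{2\sqrt{j+T}}.
\]
It follows that, for every choice of signs,
\[
P(\hat u^l,\hat v^l)\ge\frac1T\sum_{j\in J}\big(|\hat u_j^l|-\eta\big)
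\ge\frac1{2l}\sum_{i=m+T}^{l}\frac1{\sqrt i}-\frac{l\eta}{T}
\ge\frac{\sqrt l-\sqrt{m+T}}{l}-n^{-4}.
\]
Now multiply both sides of \eqref{violate} by $\sqrt l$. Using $m+T\le2m$, we find
\[
\text{left side}\ \ge\ 1-\sqrt{2/n}-n^{-3/2},
\qquad
\text{right side}\ =\ \frac5{2n}+\frac c2\Big(1+\frac1n\Big)\sqrt{1+n^{-5}}.
\]
As $n\to\infty$ these expressions tend to $1$ and $c/2<1$, so \eqref{violate} holds for large $n$. For the printed case $c=1$ it suffices to take $n=32$, where the left side exceeds $0.74$ and the right side is below $0.60$. \qed

\end{document}
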